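# What Data Are Worth to a Model Encoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** A client must describe a trained model to a server through a shared random codebook. We ask how much communication is saved when the encoder sees data as well as the model. For worst-case guarantees in expectation, nothing is saved. For guarantees that hold with high probability, we determine the saving up to absolute constants, in the worst case over bounded convex losses. Suppose that the encoder has $m\ge1$ held-out samples and $k$ times the rate of an encoder that knows the data distribution. At fixed confidence, and for rates at least logarithmic in $km$, the optimal additional risk is of order
$$\frac1{k\sqrt m}+\frac1{m\sqrt k}.$$
We also find the sharp dependence on the confidence level. No encoder that keeps the risk close to its original value on both sides can beat $1/\sqrt{km}$. Ours does better by first improving the model just enough to pay for the noise of rounding it.

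## I. Introduction

In distributed learning, clients train models locally and send them over links of limited capacity. Sefidgaran, Zaidi and Krasnowski [1] study this problem when client and server share a random codebook, and they argue for designing learning and source coding jointly. Their encoder $\mathcal E(S,W)$ may depend on the data $S$ as well as on the model $W$. Both encoders that they analyze, however, use only $W$. We ask what the unused argument is worth. The available answers come from two families of methods.

*Data-free encoding:* The codebook methods of [1]–[3] sample a codeword without evaluating it on data. For Boolean classes, Feldman and Xiao [4] showed by a minimax argument that a random codebook which suits every distribution, in the sense of [5], yields an encoder that needs no data. For convex losses, averaging $k$ independent descriptions reduces the fluctuation of the risk to $O(1/\sqrt k)$, as in Maurey's method [6]. Gopalan et al. [7] prove this rate optimal for one-way estimation of expectations. They also show that a second speaker permits a product trade-off between the two message lengths.

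*Data-dependent encoding:* Selecting among a few descriptions with $m$ validation samples gives error $O(1/\sqrt m)$. Finer methods round the model while preserving its behavior on the samples. Grønlund, Larsen and Mathiasen [8] prune ensembles in this way by discrepancy minimization. DiscQuant [9] uses the Lovett–Meka walk [10] and bounds the error on new data under spectral and moment assumptions. George and Saab [11] study the generalization of the OPTQ rounding rule. These rounding guarantees are two-sided: they bound the size of the change made to the model's behavior.

**Contributions.** We first adapt the argument of [4] to show that, in expectation, learning and encoding can be separated for every bounded loss. Our main result, Theorems 2 and 3, concerns the one-shot scenario. It gives matching upper and lower bounds on the trade-off among rate, held-out samples and confidence, with no assumption on the distribution. To our knowledge, this trade-off has not been determined before. For $m=k$, the optimal error is $k^{-3/2}$. Averaging and validation give $k^{-1/2}$, and we prove that no two-sided guarantee can improve on $k^{-1}$. We also show that convexity is needed, and that training samples cannot in general replace held-out ones.

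## II. Problem setup

**Loss function and risk.** Let $\ell:\mathcal Z\times\mathcal W\to[0,1]$ be a measurable loss known to both parties. The data follow an unknown distribution $\mu$. The population risk is $\mathcal L_\mu(w)=\mathbb E_{Z\sim\mu}\ell(Z,w)$. We call the loss *convex* if $\mathcal W$ is a convex set and every $\ell(z,\cdot)$ is convex.

**Codebook.** A codebook $\mathcal H=(\tilde W[1],\dots,\tilde W[N])\in\mathcal W^N$ is a function of common randomness $U$, which is independent of the data and the model. Its rate is $\log N$. The codewords may be i.i.d. from a prior $Q$, as in [1], or have any other joint law. Extra precision bits are counted as part of the index.

**Encoder.** The encoder receives $U$, a model $w$, and $m\ge0$ held-out samples drawn i.i.d. from $\mu$. Possibly using private randomness, it selects a codeword $\hat W$. A *code* is a codebook together with an encoder. Our guarantees hold for every fixed $w$, so they apply to any model trained without the held-out samples.

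**Benchmark.** An encoder that knows $\mu$ selects the best codeword. Its worst-case excess risk is
$$\epsilon(\mathcal H)=\sup_\mu\Big\{\mathbb E\min_{j\le N}\mathcal L_\mu(\tilde W[j])-\inf_w\mathcal L_\mu(w)\Big\}.$$
Let $\epsilon^\star(R)$ be the infimum of $\epsilon(\mathcal H)$ over codebooks of rate at most $R$.

**Notation.** Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\Pi_V$ is the orthogonal projection onto $V$. We write $\bar m=m+1$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

## III. In-expectation performance

Let $e(n,R)$ be the minimax expected excess risk of rate-$R$ schemes that choose the index as an arbitrary function of $U$ and $n$ training samples. Let $e(n,\infty)$ be the minimax expected excess risk without a communication constraint.

**Theorem 1.** *The following hold.*

**i. [Data-free encoding]** *For every codebook $\mathcal H$, there is an encoder with $m=0$ such that*
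$$\mathbb E\,\ell(z,\hat W)\le\ell(z,w)+\epsilon(\mathcal H)\qquad\text{for all }z,w.\tag{1}$$
*No encoder for $\mathcal H$, even one that knows $\mu$, makes $\sup_{\mu,w}\{\mathbb E\mathcal L_\mu(\hat W)-\mathcal L_\mu(w)\}$ smaller than $\epsilon(\mathcal H)$.*

**ii. [Separation]** *If $\mathcal W\subseteq\mathbb R^d$ and the loss is uniformly Lipschitz in $w$, then*
$$\max\{e(n,\infty),\epsilon^\star(R)\}\le e(n,R)\le e(n,\infty)+\epsilon^\star(R),$$
*and the upper bound is approached by a learner followed by a data-free encoder.*

The proof, in Section V, follows the minimax argument of [4]. If every codeword has law $Q$, then the law of $\hat W$ has density at most $N$ with respect to $Q$. Hence (1) supplies a quantization rule of the kind used in [1], with $D_{KL}(P_{\hat W|W=w}\|Q)\le\log N$ for every $w$.

## IV. One-shot performance

We now require the decoded model itself to be good with probability $1-\delta$. Put $\lambda=\log(1/\delta)$ and
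$$\psi(k,m,\lambda)=\min\Big\{1,\sqrt{\frac\lambda k}\Big\}\cdot\min\Big\{1,\sqrt{\frac{\lambda}{k\bar m}}+\frac\lambda{\bar m}\Big\}.$$
When $\lambda\le\min\{k,\bar m\}$, this is of order
$$\frac{\lambda}{k\sqrt{\bar m}}+\frac{\lambda^{3/2}}{\bar m\sqrt k}.$$

**Theorem 2.** *Let the loss be convex, and let $\mathcal H$ be a codebook of size $N$. For all integers $k\ge1$, $m\ge0$ and all $0<\delta\le1/e$, there is a code using $m$ held-out samples with the following properties.*

**i. [Population risk]** *For every $\mu$ and $w$, with probability at least $1-\delta$,*
$$\mathcal L_\mu(\hat W)\le\mathcal L_\mu(w)+\epsilon(\mathcal H)+C\psi(k,m,\lambda).$$

**ii. [Communication rate]** *The rate is at most $k\big(\log N+2\log(k^2\bar m+1)\big)$.*

*For $k=1$, convexity is not needed.*

For the converse, consider the *simplex problem*. Here $\mathcal W$ is the probability simplex in $\mathbb R^d$, $\mathcal Z=\{-1,0,1\}^d$, and $\ell(z,w)=(1+\langle z,w\rangle)/2$. The codebook of vertices shows that $\epsilon^\star(\log d)=0$.

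**Theorem 3.** *Let $0<\delta\le10^{-4}$, and let $k\ge1$, $m\ge0$ and $d\ge4096k^2$ be integers. Parts i–iii hold for every code of rate at most $k\log d$ for the simplex problem.*

**i. [Held-out data]** *With $m$ held-out samples, there are $\mu,w$ such that, with probability greater than $\delta$,*
$$\mathcal L_\mu(\hat W)-\mathcal L_\mu(w)\ge c\,\psi(k,m,\lambda).$$

**ii. [Two-sided error]** *With $m$ held-out samples, there are $\mu,w$ such that, with probability at least $1/48$,*
$$|\mathcal L_\mu(\hat W)-\mathcal L_\mu(w)|\ge c/\sqrt{k\bar m}.$$

**iii. [Training data]** *For each $n\ge1$, there is an empirical risk minimizer $\mathcal A$ with the following property. If the encoder receives $S\sim\mu^{\otimes n}$ and $W=\mathcal A(S)$ but no held-out samples, then for some $\mu$, with probability greater than $\delta$,*
$$\mathcal L_\mu(\hat W)-\mathcal L_\mu(W)\ge c\min\{1,\sqrt{\lambda/k}\}\,\min\{1,(\log d)/n\}.$$

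**iv. [Nonconvex losses]** *For every $N$, there is a finite problem with $\epsilon^\star(\log2)=0$ such that, for every code with $N$ codewords and $m$ held-out samples, some $\mu,w$ give $\mathcal L_\mu(\hat W)-\mathcal L_\mu(w)\ge c\,\psi(1,m,\lambda)$ with probability greater than $\delta$.*

Sections VI and VII contain the proofs. We make three remarks.

First, the bounds match. Let $\Delta_{m,\delta}(R)$ be the infimum of the numbers $\eta$ for which some code of rate at most $R$, with $m$ held-out samples, satisfies $\mathbb P(\mathcal L_\mu(\hat W)>\mathcal L_\mu(w)+\eta)\le\delta$ for all $\mu,w$. For $k\ge2$, $\delta\le10^{-4}$ and $R\ge C\log(k\bar m)$,
$$\sup_{\ell\text{ convex}}\big\{\Delta_{m,\delta}(kR)-\epsilon^\star(R)\big\}\asymp\psi(k,m,\lambda).\tag{2}$$
To see this, apply Theorem 2 with $\lfloor k/2\rfloor$ in place of $k$, and Theorem 3.i with $2k$ in place of $k$ and $d=\lfloor e^R\rfloor$.

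Second, (2) gives the exchange rate between samples and bits. At fixed $\delta$, coming within $\eta$ of the benchmark multiplies the rate by a factor of order
$$1+\frac1{\eta\sqrt{\bar m}}+\frac1{\eta^2\bar m^2}.$$
This factor is $\eta^{-2}$ without data and becomes constant at $m=\eta^{-2}$. The dominant term changes at $m=\eta^{-2/3}$, where the factor is $\eta^{-2/3}$. By part ii, a two-sided guarantee needs at least order $\eta^{-4/3}$ at that point.

Third, parts iii and iv show why the hypotheses are needed. When $\log d\ge n$, the bound in part iii has order $\psi(k,0,\lambda)$, so the entire training set can be worth no more than having no data. Without convexity, additional rate can be worthless. All these statements concern the worst case, and we make no claim about computational efficiency.

## V. Proof of Theorem 1

**Part i.** Fix $w$. A data-free encoder is a measurable map $\pi$ from $U$ to probability vectors of length $N$. These maps form a bounded, closed, convex subset of $L^2(P_U)^N$, which is therefore weakly compact. Each function
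$$f_z(\pi)=\mathbb E\sum_j\pi_j(U)\,\ell(z,\tilde W[j])-\ell(z,w)$$
is affine and weakly continuous. For finite $F\subseteq\mathcal Z$, the minimax theorem gives
$$\min_\pi\max_{z\in F}f_z(\pi)=\max_{\mu\text{ on }F}\Big\{\mathbb E\min_j\mathcal L_\mu(\tilde W[j])-\mathcal L_\mu(w)\Big\}\le\epsilon(\mathcal H).$$
Thus the closed sets $\{\pi:f_z(\pi)\le\epsilon(\mathcal H)\}$ have the finite intersection property. Any point common to all of them satisfies (1). The converse holds because $\mathcal L_\mu(\hat W)\ge\min_j\mathcal L_\mu(\tilde W[j])$.

**Part ii.** The lower bound follows from the definitions. For the upper bound, take a nearly optimal learner and a nearly optimal codebook. Round the learner's output to a countable dense subset of $\mathcal W$, and then apply part i. The rounding has arbitrarily small cost and makes the encoder measurable in $w$. ∎

## VI. Proof of Theorem 2

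The encoder produces many independent descriptions of $w$ and then prunes their average to a combination of $k$ of them. Pruning adds noise proportional to an unknown quantity $s$, the norm of a projected vector of risks. Before pruning, we therefore run a stochastic descent whose gain is proportional to $s^2$. The net loss is then small for every $s$.

We use two standard tools, both proved in the Appendix. The first rests on an inequality used in [12], and the second is a form of the Lovett–Meka walk [10]. In the lemmas, $\lambda>0$ is a free parameter. A coordinate of a point in $[-1,1]^r$ is *fractional* if it lies in $(-1,1)$.

**Lemma 1.** *Let $(\xi_t)$ be a finite adapted sequence with $|\xi_t|\le B$, and let $\mathbb E_t$ denote expectation given the past. For $0<a\le1/(2B)$, with probability at least $1-e^{-\lambda}$,*
$$\sum_t\mathbb E_t\xi_t\le\sum_t(\xi_t+a\xi_t^2)+\lambda/a.\tag{3}$$
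*If $\sum_t\xi_t^2\le v$ surely, then with probability at least $1-e^{-\lambda}$,*
$$\sum_t\xi_t\ge\sum_t\mathbb E_t\xi_t-2\sqrt{\lambda v}-2\lambda B.\tag{4}$$

**Lemma 2.** *Let $y'\in[-1,1]^r$, and let $V\subseteq\mathbb R^r$ be a subspace of codimension at most $r/8$. There is a random $y\in(y'+V)\cap[-1,1]^r$ with at most $r/4$ fractional coordinates such that, for every $\theta$,*
$$\mathbb P\big(\langle y-y',\theta\rangle>\sqrt{32\lambda}\,\|\Pi_V\theta\|\big)\le2e^{-\lambda}.$$

The main step is the following.

**Lemma 3.** *Let $r\ge96$ and $1\le\lambda\le r$, and let $V_0\subseteq\mathbb R^r$ be a subspace of codimension at most $2$. Given $m$ i.i.d. vectors in $[-1,1]^r$ with unknown law and mean $\theta$, one can generate $y\in V_0\cap[-1,1]^r$ with at most $r/4$ fractional coordinates such that, with probability at least $1-5e^{-\lambda}$,*
$$\langle y,\theta\rangle\le C\min\Big\{\sqrt{\lambda r},\ \frac\lambda{\sqrt{\bar m}}+\frac{\lambda^{3/2}\sqrt r}{\bar m}\Big\}=Cr\,\psi(r,m,\lambda).$$

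*Proof.* Lemma 2 with $y'=0$ and $V=V_0$ attains the first term of the minimum. This also settles the case $m\le3$. It remains to attain the second term for $m\ge4$.

*The procedure.* Choose $T=2^J$ with $m/4<T\le m/2$. Let $\bar x$ be the mean of $T$ of the samples, and let $x_1,\dots,x_{T-1}$ be further samples. Set
$$D=\sqrt{\lambda T}+\lambda\sqrt r,\qquad c_0=\frac1{800},\qquad\gamma=\frac{c_0\sqrt\lambda}{D}.$$
Then $\gamma\sqrt T\le c_0$ and $\gamma\sqrt r\le c_0$. Put $t_j=2^{-j}T$ for $0\le j\le J$. For $1\le j\le J$, use the step size $\gamma_t=4^{-j}\gamma$ on the epoch $I_j=\{t:t_j\le t<t_{j-1}\}$. The step sizes thus increase with time.

Start from $y_1=0$, $G_1=0$ and $V_1=V_0\cap\bar x^\perp$. For $t=1,\dots,T-1$, write $\Pi_t=\Pi_{V_t}$ and set
$$u_t=\Pi_tx_t,\qquad y_{t+1}=y_t-\gamma_tu_t,\qquad G_{t+1}=G_t+u_tu_t^\top.$$
Obtain $V_{t+1}$ from $V_t$ by imposing orthogonality to the following vectors, in order:

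- **(a)** all eigenvectors of $G_{t+1}$ with eigenvalue greater than $32T$;
- **(b)** the $i$-th coordinate vector, for every $i$ with $|y_{t+1,i}|\ge1/2$;
- **(c)** the projection of $y_{t+1}$ onto the subspace left by (a) and (b), if this projection has norm greater than $1$.

Rule (a) is borrowed from online principal component analysis [13]. Rule (c) is a lazy form of the orthogonal steps of [14]. If $\operatorname{codim}V_T\le r/8$, obtain $y$ by applying Lemma 2 to $(y_T,V_T)$. Otherwise apply it to $(0,V_0)$.

*Deterministic properties.* The subspaces decrease, so $s_t:=\|\Pi_t\theta\|$ is nonincreasing. Every step has norm at most $c_0$, so rule (b) keeps $y_t$ in $V_0\cap[-1,1]^r$. Rule (c) gives $\|\Pi_ty_t\|\le1$.

Let $F_t$ be the span of the eigenvectors of $G_t$ with eigenvalue greater than $32T$. Since $u_t\perp F_t$, the update leaves $G_t$ unchanged on $F_t$. On $F_t^\perp$, it gives an operator of norm at most $32T+r$. By induction, and because $\operatorname{tr}G_T\le Tr$,
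$$F_t\subseteq F_{t+1},\qquad\dim F_T\le r/32,\qquad G_T\preceq(32T+r)I.\tag{5}$$

A coordinate fixed by (b) never moves again, so there are at most $4\|y_T\|^2$ such coordinates. The normalized vectors removed by (c) are orthonormal. Each has inner product greater than $1$ with $y_T$, since all later steps are orthogonal to it. By Bessel's inequality there are at most $\|y_T\|^2$ of them. Hence
$$\operatorname{codim}V_T\le3+r/32+5\|y_T\|^2.\tag{6}$$

*The final subspace is large.* We have $s_1\le\|\theta-\bar x\|$ and $\mathbb E\|\theta-\bar x\|\le\sqrt{r/T}$. Changing one sample changes this norm by at most $2\sqrt r/T$. By McDiarmid's inequality, $s_1\le3\sqrt{\lambda r/T}$ except with probability $e^{-\lambda}$.

Let $\zeta_t=-\gamma_t\langle\Pi_ty_t,x_t\rangle$. Then $|\zeta_t|\le\gamma\sqrt r$ and $\mathbb E_t\zeta_t\le\gamma s_1$. By the Azuma–Hoeffding inequality, $\sum_t\zeta_t\le\gamma Ts_1+\gamma\sqrt{2\lambda Tr}$ except with probability $e^{-\lambda}$. When both bounds hold,
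$$\|y_T\|^2=\sum_t\gamma_t^2\|u_t\|^2+2\sum_t\zeta_t\le c_0^2r+9c_0\sqrt{\lambda r}\le r/80.$$
Since $r\ge96$, (6) then gives $\operatorname{codim}V_T\le r/8$.

*The gain of the descent.* Let $\xi_t=\langle u_t,\theta\rangle$ and $b_j=s_{t_j}$. For $t\in I_j$, we have $\mathbb E_t\xi_t=s_t^2\ge b_{j-1}^2$ and $|\xi_t|\le\sqrt r\,b_j$. Moreover $u_t\in V_{t_j}$, so (5) gives
$$\sum_{t\in I_j}\xi_t^2=\sum_{t\in I_j}\langle u_t,\Pi_{t_j}\theta\rangle^2\le(32T+r)\,b_j^2.$$
Condition on the past at time $t_j$, and apply (4) with parameter $\lambda+j\le2j\lambda$. Except with total probability $\sum_je^{-\lambda-j}\le e^{-\lambda}$, every epoch satisfies
$$\sum_{t\in I_j}\xi_t\ge2^{-j}T\,b_{j-1}^2-16jD\,b_j.$$
Multiply by $-4^{-j}$ and sum. Grouping the deviation term of each epoch with the gain of the preceding epoch gives
$$\frac{\langle y_T,\theta\rangle}\gamma\le-\frac T8b_0^2+\sum_{j=1}^{J-1}\Big(\frac{16jD}{4^j}b_j-\frac{T}{8^{j+1}}b_j^2\Big)+\frac{16JD}{4^J}b_J.$$
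Maximizing over $b_j$ bounds the $j$-th summand by $512j^22^{-j}D^2/T$. The last term is at most $16D^2/T$, because $b_J\le\sqrt r\le D$. As $b_0=s_T$ and $\sum_jj^22^{-j}=6$,
$$\langle y_T,\theta\rangle\le-\frac{\gamma T}8s_T^2+3088\,\frac{\gamma D^2}T.$$

*Rounding.* By Lemma 2, rounding adds at most $\sqrt{32\lambda}\,s_T$, except with probability $2e^{-\lambda}$. Maximizing over $s_T$, we obtain
$$\langle y,\theta\rangle\le\frac{64\lambda}{\gamma T}+3088\,\frac{\gamma D^2}T\le C\,\frac{\sqrt\lambda\,D}T.$$
Since $T\ge\bar m/4$, this proves the lemma. ∎

We now construct the code. Write $\psi=\psi(k,m,\lambda)$.

**Part i.** *Step 1: independent descriptions.* Let $M=k^2\bar m$. We have
$$\min\{1,\sqrt{\lambda/M}\}\le\psi.\tag{7}$$
Indeed, $\psi=1$ if $\lambda\ge k\bar m$. Otherwise its two factors are at least $1/\sqrt k$ and $\sqrt{\lambda/(k\bar m)}$.

Use the common randomness to draw $M$ independent copies of $\mathcal H$. Apply Theorem 1.i independently to each, obtaining $\hat W_1,\dots,\hat W_M$. For a probability vector $p$, put
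$$\Lambda(p)=\sum_ip_i\mathcal L_\mu(\hat W_i).$$
By Hoeffding's inequality and (7), the uniform vector satisfies $\Lambda(p)\le\mathcal L_\mu(w)+\epsilon(\mathcal H)+2\psi$, except with probability $\delta/3$. From now on, condition on the $\hat W_i$.

*Step 2: pruning.* Put $K_0=\max\{k,200\lambda\}$. As in [8], we repeatedly remove a constant fraction of the support of $p$, starting from the uniform vector. We stop when the support size $K$ is at most $K_0$. Say that a round has level $j\ge1$ if
$$K_0(8/7)^{j-1}<K\le K_0(8/7)^j.$$
Reserve a separate block of $m_j=\lfloor m/(4j^2)\rfloor$ samples for level $j$, and put $\lambda_j=\lambda+j+3$. The blocks use at most $m/2$ samples in total.

In a round of level $j$, consider the $r=\lceil K/2\rceil$ smallest positive weights. Each is at most $1/(K-r+1)\le1/r$. Also $r>100\lambda(8/7)^{j-1}\ge\max\{96,\lambda_j\}$. On these $r$ coordinates, apply Lemma 3 with parameter $\lambda_j$ to the vectors $\big(rp_i\,\ell(Z,\hat W_i)\big)_i$, where $Z$ runs through block $j$, and with
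$$V_0=\Big\{y:\sum_ip_iy_i=0,\ \sum_iy_i=0\Big\}.$$
Replace each of these weights $p_i$ by $p_i(1+y_i)$. The result is a probability vector. Except with probability $5e^{-\lambda_j}$, the value of $\Lambda$ increases by $\langle y,\theta\rangle/r\le C\psi(r,m_j,\lambda_j)$.

Let $n_+$, $n_-$ and $f$ count the coordinates of $y$ that equal $1$, equal $-1$ and are fractional. Since $\sum_iy_i=0$, we have $n_+\le n_-+f$. Hence $n_-\ge r/2-f\ge r/4$. The support therefore shrinks to at most $7K/8$. In particular, each level occurs at most once, so its block is fresh when it is used.

From $m_j+1\ge\bar m/(4j^2)$, $\lambda_j\le5j\lambda$ and $\lambda\le K_0$, we get
$$\psi(r,m_j,\lambda_j)\le Cj^4(7/8)^{j/2}\,\psi(K_0,m,\lambda).$$
These bounds sum to at most $C\psi$. The total failure probability is at most $\sum_j5e^{-\lambda_j}\le\delta/3$.

*Step 3: the last reduction.* If the support still exceeds $k$, then $k<K\le200\lambda$. Let $\mathcal Q$ be the set of empirical distributions of $k$ points from the support. Then $|\mathcal Q|=\binom{K+k-1}{k}\le2^{400\lambda}$. If $m=0$, then $\psi\ge200^{-1/2}$ and any $q\in\mathcal Q$ will do. Otherwise, take $m'=\lceil m/2\rceil$ unused samples $Z_t$ and put
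$$\xi_q(z)=\sum_i(q_i-p_i)\,\ell(z,\hat W_i)\in[-1,1],\qquad a=\min\{1/2,\sqrt{k\lambda/m'}\}.$$
Choose $q\in\mathcal Q$ to minimize $\sum_t\big(\xi_q(Z_t)+a\xi_q(Z_t)^2\big)$.

If $q$ is instead formed from $k$ independent draws from $p$, then $\mathbb E\xi_q(z)=0$ and $\mathbb E\xi_q(z)^2\le1/k$ for every $z$. The minimum is therefore at most $am'/k$. By (3) and a union bound over $\mathcal Q$, except with probability $\delta/3$, the minimizer satisfies
$$\Lambda(q)-\Lambda(p)\le\frac ak+\frac{C\lambda}{am'}\le C\Big(\sqrt{\frac\lambda{k\bar m}}+\frac\lambda{\bar m}\Big).$$
The left side is also at most $1$. Since $k<200\lambda$, it is at most $C\psi$. Replace $p$ by $q$.

*Step 4: decoding.* Round the at most $k$ positive weights up or down to multiples of $1/M$, keeping their sum equal to $1$. By (7), this changes $\Lambda$ by at most $k/M\le\psi$. The decoded model is $\hat W=\sum_ip_i\hat W_i$. Convexity gives $\mathcal L_\mu(\hat W)\le\Lambda(p)$. For $k=1$, $\hat W$ is one of the $\hat W_i$, and equality holds without convexity. Adding the errors and failure probabilities of the steps proves part i.

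**Part ii.** The message consists of $k$ triples, each giving a copy of $\mathcal H$, an index in that copy, and a weight. There are at most $\big(MN(M+1)\big)^k$ messages. The models that they decode to form the new codebook. ∎

## VII. Proof of Theorem 3

We begin with three observations.

*Short codes miss much of the support.* Let $r=8k$. Let $A$ be a uniformly random $r$-subset of $\{1,\dots,d\}$, independent of $U$, and let $w_A$ be the uniform probability vector on $A$. A codeword has fewer than $2r$ coordinates larger than $1/(2r)$. The probability that $A$ contains at least $r/2$ of them is at most
$$\binom r{r/2}\Big(\frac{2r}d\Big)^{r/2}\le\Big(\frac{8r}d\Big)^{4k}\le d^{-2k}.$$
There are at most $d^k$ codewords. Thus there is an event $\mathcal F$, determined by $(A,U)$ and of probability at least $1-d^{-k}$, on which every possible output satisfies
$$h:=\hat W-w_A\ \text{ has at least $4k$ coordinates in $A$ with }|h_i|\ge\frac1{16k}.\tag{8}$$

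*Anti-concentration.* A weighted sum $X$ of independent uniform signs satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. By the Paley–Zygmund inequality and symmetry,
$$\mathbb P\big(X\ge\sqrt{\mathbb EX^2/2}\big)\ge1/24.\tag{9}$$
Put $g=\min\{k,\lfloor\lambda/9\rfloor\}\ge1$, and fix $h$ satisfying (8). Following [15], split any set $B\supseteq A$ into $g$ blocks, each containing at least $2k/g$ of the coordinates in (8). Applying (9) to each block shows that independent uniform signs $\sigma_i$ satisfy
$$\mathbb P\Big(\sum_{i\in B}\sigma_ih_i\ge\frac1{16}\sqrt{g/k}\Big)\ge24^{-g}>2e^{-4\lambda/9}.\tag{10}$$
Note that $\sqrt{g/k}\ge c\min\{1,\sqrt{\lambda/k}\}$.

*Change of measure.* If $P_0\ll P$ and $\chi=\mathbb E_{P_0}[dP_0/dP]$, then Cauchy–Schwarz gives $P(E)\ge P_0(E)^2/\chi$. Hence
$$P_0(E)>e^{-4\lambda/9}\ \text{ and }\ \chi\le e^{\lambda/9}\quad\Longrightarrow\quad P(E)>\delta.\tag{11}$$

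In parts i–iii we draw the instance at random. A fixed instance with the same guarantee then exists by averaging. We repeatedly use $(1-x)^{-1}\le e^{2x}$ for $0\le x\le1/2$.

**Part i.** Take $w=w_A$. Let $\sigma$ have independent uniform signs on $A$ and vanish elsewhere. Consider two choices of a law $\mu_\sigma$ with mean $\beta\sigma$, each with a reference law $\mu_0$.

- Let $\mu_\sigma$ give mass $\beta=\min\{1/2,\lambda/(18\bar m)\}$ to $\sigma$ and the remaining mass to $0$. Let $\mu_0$ be the point mass at $0$.
- Let $\mu_\sigma$ have independent $\pm1$ coordinates on $A$ with means $\beta\sigma_i$, and zeros elsewhere, where $\beta^2=\min\{1/2,\lambda/(18r\bar m)\}$. Let $\mu_0$ be the same law with $\beta=0$.

Let $P$ and $P_0$ be the laws of the whole experiment when the samples come from $\mu_\sigma$ and $\mu_0$, respectively. The two choices give $\chi=(1-\beta)^{-m}$ and $\chi=(1-\beta^2)^{-rm}$. Both are at most $e^{\lambda/9}$.

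Under $P_0$, given $A$, the signs are independent of $(U,\hat W)$. By (10) and $\mathbb P(\mathcal F)\ge1/2$, the event $E=\{\langle\sigma,h\rangle\ge\sqrt{g/k}/16\}$ has $P_0(E)>e^{-4\lambda/9}$. So $P(E)>\delta$ by (11). On $E$,
$$\mathcal L_{\mu_\sigma}(\hat W)-\mathcal L_{\mu_\sigma}(w)=\frac\beta2\langle\sigma,h\rangle\ge\frac\beta{32}\sqrt{g/k}.$$
The larger of the two values of $\beta$ makes this at least $c\,\psi(k,m,\lambda)$.

**Part ii.** Again take $w=w_A$. Draw $2\bar m$ independent uniform sign vectors $\sigma^t$ on $A$, and let $\mu$ be their empirical distribution. The risk difference is $\frac1{4\bar m}\sum_t\langle\sigma^t,h\rangle$.

Condition on $A$, $U$, the sampled indices and vectors, and $\hat W$. At least $\bar m$ of the vectors were not sampled, and these remain independent and uniform. On $\mathcal F$, the risk difference is therefore a constant plus a weighted sum of independent signs with variance at least $1/(1024k\bar m)$. Apply (9) in the direction of the constant, and use $\mathbb P(\mathcal F)\ge1/2$.

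**Part iii.** Let $\beta=\min\{1/2,(\log d)/(4n)\}$ and $q=(1-\beta)^n\ge d^{-1/2}$. Draw independent signs $\sigma_1,\dots,\sigma_d$ with $\mathbb P(\sigma_i=-1)=q/(1+q)$. Let $\mu$ have independent Bernoulli coordinates with means $\beta(1+\sigma_i)/2$.

Let $B$ be the set of coordinates that vanish on every training sample. By Bayes' rule, given $S$, the signs on $B$ are independent and uniform, and all other signs equal $1$. The size of $B$ is binomial with mean at least $dq\ge64k$. By Chebyshev's inequality, $|B|\ge8k$ with probability at least $48/49$.

On this event, let $\mathcal A$ output $w_A$ for a uniformly random $8k$-subset $A$ of $B$. This minimizes the empirical risk. In all other cases, let it output any empirical risk minimizer. By symmetry, given $|B|\ge8k$, the set $A$ is uniform and independent of $U$. So $|B|\ge8k$ and $\mathcal F$ hold together with probability at least $1/2$. Since $\sum_ih_i=0$ and $h_i\ge0$ outside $A$,
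$$\mathcal L_\mu(\hat W)-\mathcal L_\mu(w_A)=\frac\beta4\sum_i\sigma_ih_i\ge\frac\beta4\sum_{i\in B}\sigma_ih_i.$$
Now apply (10) conditionally on $(S,A,U,\hat W)$.

**Part iv.** Let $\mathcal W=\{-1,1\}\cup\mathcal B$, where $\mathcal B$ consists of $2N$ further points. For $z=(\xi,b)\in\{-1,1\}\times\mathcal B$, set $\ell(z,\pm1)=(1\pm\xi)/2$ and $\ell(z,b)=1/2$. Give every other point of $\mathcal B$ loss $1$. The codebook $\{-1,1\}$ shows that $\epsilon^\star(\log2)=0$.

For any codebook of size $N$, some $b\in\mathcal B$ is absent with probability at least $1/2$. Take $w=b$ and $Z=(\xi,b)$ with $\mathbb E\xi=\beta\sigma$, where $\sigma$ is a uniform sign and $\beta^2=\min\{1/2,\lambda/(18\bar m)\}$. Under the reference law with $\mathbb E\xi=0$, the event $\hat W\notin\{b,-\sigma\}$ has probability at least $1/4>e^{-4\lambda/9}$. Also $\chi=(1-\beta^2)^{-m}\le e^{\lambda/9}$. By (11), this event has true probability greater than $\delta$. On it, the risk increases by at least $\beta/2\ge c\,\psi(1,m,\lambda)$. ∎

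## Appendix: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* For $|u|\le1/2$, we have $e^{-u-u^2}\le1-u$. Therefore
$$\mathbb E_te^{-a\xi_t-a^2\xi_t^2}\le1-a\mathbb E_t\xi_t\le e^{-a\mathbb E_t\xi_t}.$$
It follows that $\exp\sum_t(a\mathbb E_t\xi_t-a\xi_t-a^2\xi_t^2)$ has expectation at most $1$. Markov's inequality gives (3). The choice $a=\min\{1/(2B),\sqrt{\lambda/v}\}$ gives (4), which is trivial if $B$ or $v$ is zero. ∎

*Proof of Lemma 2.* Start a process $Y_t$ at $y'$. Let it move as a standard Brownian motion in the subspace of $V$ that vanishes on the coordinates currently equal to $\pm1$. This subspace changes at most $r$ times. Stop at the first time $\tau$ at which at most $r/4$ coordinates are fractional.

Before $\tau$, the subspace has dimension at least $r/8$. Hence
$$\frac r8\,\mathbb E\min\{\tau,t\}\le\mathbb E\|Y_{\min\{\tau,t\}}\|^2-\|y'\|^2\le r.$$
Thus $\mathbb E\tau\le8$ and $\mathbb P(\tau\le16)\ge1/2$. Let $y$ have the law of $Y_\tau$ conditioned on $\tau\le16$.

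Up to time $\min\{\tau,16\}$, the continuous martingale $\langle Y_t-y',\theta\rangle$ has quadratic variation at most $16\|\Pi_V\theta\|^2$. Its final value therefore exceeds $\sqrt{32\lambda}\,\|\Pi_V\theta\|$ with probability at most $e^{-\lambda}$. The conditioning at most doubles this probability. ∎
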